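# The Throughput Price of Weak Dependence in Streaming Unsupervised Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu, Gutstein, Lance and Shakkottai characterized the trade-off between arrival rate and accuracy for a fixed ensemble of rate-limited classifiers. They assumed that the labels are mutually independent given the true class. We ask how much of this trade-off survives when the labels are only pairwise independent given the class, or, more generally, when their conditional correlations inflate variances by a factor of at most $\Delta$. We measure average accuracy and allow an additive loss $\varepsilon$.

For $K$ classes and arbitrary confusion matrices, no throughput is lost once the arrival rate exceeds $F(K,\varepsilon)\Delta$, where $F$ does not depend on the ensemble. Above a rate of order $\Delta K^3/\varepsilon^3$, an explicit scheduler loses a factor of at most $O(\varepsilon^{-2}\log K)$. Both policies use only the class prior and the confusion matrices. The logarithm is necessary: at every rate between $K$ and $\exp(K^{1/3})$, some pairwise independent ensemble forces every scheduler to lose a factor $\Omega(\log K)$. Finally, under positivity and diagonal dominance conditions, and with correspondingly larger thresholds, both guarantees are attained without known parameters or ground truth.

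## 1. Introduction

A service that labels a stream of samples with a fixed pool of classifiers must ration them. Additional opinions improve accuracy, but each one occupies a classifier that could serve another sample. Basu et al. (2019) formalized this conflict, described its Pareto region, and gave an unsupervised scheduler that attains it.

Their theory uses the Dawid–Skene model, in which all labels of a sample are mutually independent given its class. Classifiers that share training data, an architecture or an instructor need not satisfy this assumption. The assumption also concerns joint distributions of every order, whereas one can usually hope to measure only pairwise correlations.

For a vote of the whole ensemble, small pairwise correlations are enough, by Chebyshev's inequality. A high-throughput scheduler is different. It consults a small part of the ensemble and chooses each classifier in light of earlier answers. Its accuracy and its load on each classifier therefore depend on high-order joint probabilities. Dependence can make its labels wrong and its queues unstable.

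We show that suitably randomized routing removes this difficulty at high throughput, and that the remaining cost is governed by the number of classes. For pairwise independent ensembles and a fixed small accuracy tolerance, the worst case is as follows.

| Rate $\lambda$ promised by the independent model | Effect of dependence |
|---|---|
| of order $K/\log K$ | the promised accuracy can be unattainable at any rate |
| from order $K^3$ to $\exp(K^{1/3})$ | throughput falls by a factor $\Theta(\log K)$ |
| at least $F(K,\varepsilon)$ | no throughput is lost |

### 1.1. Our Contribution

1. We prove that an ensemble with correlation parameter $\Delta$ attains the Dawid–Skene frontier, up to $\varepsilon$ in average accuracy, at all rates $\lambda\ge F(K,\varepsilon)\Delta$ (Theorem 3.3). There is no condition on the number of classifiers or their confusion matrices. The function $F$ is not explicit.

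2. For $\lambda$ of order at least $\Delta K^3/\varepsilon^3$, we give a scheduler that attains this accuracy at rate $\Omega(\varepsilon^2\lambda/\log K)$ (Theorem 4.1).

3. We show that the factor $\log K$ is unavoidable, even under exact pairwise independence and for schedulers that know the joint law (Theorem 3.6). We also show that a threshold of order $\Delta K/\log K$ is necessary.

4. Under a regularity assumption implied by that of Basu et al., we learn such policies from unlabeled samples (Theorem 5.2). The thresholds then depend on the regularity parameter. The running time is polynomial for the logarithmic guarantee. For the lossless guarantee it is polynomial in the ensemble size when the other parameters are fixed.

All proofs are in the appendices.

## 2. System Model

### 2.1. Notation

Let $[K]=\{0,\dots,K-1\}$. For vectors, $|w|$ is the $\ell_1$ norm and $w\circ u$ is the coordinatewise product. For probability distributions, let
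$$h(\mu,\nu)=1-\sum\sqrt{\mu\nu}=\tfrac12\sum(\sqrt\mu-\sqrt\nu)^2 .$$
Total variation distance satisfies $\mathrm{TV}\le\sqrt{2h}$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.2. Correlated Dawid–Skene Model

There are $K\ge2$ classes and $M$ classifiers. A sample carries a hidden class $Y\in[K]$ and labels $L=(L_i)\in[K]^M$. Classifier $i$ returns $L_i$ whenever it sees the sample. The tuples $(Y,L)$ are i.i.d. across samples, with law $P$.

The *marginals* $\Psi$ of $P$ are
$$p_k=P(Y=k)>0,\qquad C_i(k,\ell)=P(L_i=\ell\mid Y=k).$$
We also write $\Psi$ for the Dawid–Skene law, which has these marginals and mutually independent labels given $Y$. Put $h_i(y,k)=h(C_i(y,\cdot),C_i(k,\cdot))$.

**Definition 2.1.** *Let $\Delta\ge1$. The law $P$ is $\Delta$-correlated if, for all classes $y$ and real functions $f_i$,*
$$\operatorname{Var}\Big(\sum_i f_i(L_i)\,\Big|\,Y=y\Big)\le\Delta\sum_i\operatorname{Var}(f_i(L_i)\mid Y=y).$$

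Pairwise independence given the class implies $\Delta=1$. If each label is pairwise independent of all but $\Delta-1$ others, then $P$ is $\Delta$-correlated. This allows, for example, families of $\Delta$ identical classifiers. A difficulty variable shared by the whole ensemble typically gives $\Delta$ of order $M$, which is outside the useful range of our results.

### 2.3. System Dynamics

We use the dynamics of Basu et al. The numbers of arrivals per slot are i.i.d. and bounded. In each slot, a causal scheduler matches stored samples to classifiers, observes the answers, and releases some samples with final labels. It is *stable* if the time-averaged expected backlog is bounded. Its *average accuracy* is the lower limit of the expected fraction of the first $n$ arrivals that are released with the correct label.

## 3. Pareto Region under Dependence

### 3.1. Preliminaries and Definitions

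**Policies:** A *policy* is a randomized decision tree that queries labels of one sample and outputs a class. Its *load* is the largest probability with which any one classifier is queried.

A *batch policy* handles $N$ samples jointly, with query probabilities and accuracy averaged over the batch. For a fixed $P$, batches give no extra power, since the other samples can be simulated. They are useful when $P$ is unknown.

**Thinning:** Skipping a sample or batch with probability $\varepsilon$ multiplies the load by $1-\varepsilon$ and costs at most $\varepsilon$ in accuracy.

**Definition 3.1.** *The Pareto frontier $\theta_P(\lambda)$ is the maximum accuracy under $P$ of a policy with load at most $1/\lambda$.*

**Lemma 3.2.** *A scheduler that is stable at arrival rate $\lambda$ has average accuracy at most $\theta_P(\lambda)$. Conversely, a batch policy with load at most $1/\lambda$ and accuracy $\theta$ yields a stable scheduler at every rate below $\lambda$, with average accuracy arbitrarily close to $\theta$ or higher.*

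**Remark:** Basu et al. require each sample either to reach posterior confidence $\theta$ or to visit every classifier. At load $1/\lambda$, the second event has probability at most $1/\lambda$. Such a policy therefore shows that $\theta_\Psi(\lambda)\ge\theta-1/\lambda$, so our benchmark includes their operating points up to $1/\lambda$. Our conclusions concern average accuracy. We do not claim a posterior guarantee for each individual sample.

### 3.2. Preservation of the Pareto Region

**Theorem 3.3.** *For every $K$ and $\varepsilon>0$ there is a finite $F(K,\varepsilon)$ with the following property. For all marginals $\Psi$ and all $\lambda\ge F(K,\varepsilon)\Delta$, a single policy has load at most $1/\lambda$ and accuracy at least $\theta_\Psi(\lambda)-\varepsilon$ under every $\Delta$-correlated law with marginals $\Psi$.*

The law $\Psi$ is itself $\Delta$-correlated. Thus, in this range and up to $\varepsilon$, independence is the least favorable dependence structure.

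**Poisson Rounds:** The proof passes through an intermediate model. A *round* with intensities $a\in[0,1/\lambda]^M$ sends an independent $\mathrm{Poisson}(a_i)$ number of requests to each classifier $i$.

- In a *real* round, every request to $i$ returns $L_i$.
- In an *ideal* round, every request returns a fresh draw from $C_i(Y,\cdot)$.

Let $Q_k^a$ be the law of the ideal outcome under class $k$. A *design* chooses rounds adaptively, stops after finitely many, and outputs a class. Its load on $i$ is the expected sum of its intensities $a_i$.

**Lemma 3.4.** *For every $K,\varepsilon$ there is $R$ such that, for all $\Psi$ and $\lambda$, some design with at most $R$ ideal rounds has load at most $1/\lambda$ and accuracy at least $\theta_\Psi(\lambda)-\varepsilon$.*

**Lemma 3.5.** *For every $K,\varepsilon$ there is $F_0$ with the following property. Given $\Psi$ and $a\in[0,1/\lambda]^M$, the outcome of a real round can be randomly transformed into an outcome $O$ such that*
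$$\mathbb E\big[\mathrm{TV}(\mathrm{Law}(O\mid L),Q^a_y)\mid Y=y\big]\le\varepsilon$$
*for every $y$ and every $\Delta$-correlated law with marginals $\Psi$, provided $\lambda\ge F_0\Delta$.*

**Remarks on Theorem 3.3:** Lemma 3.5 conditions on the entire label vector. The scheduler's own coins thus supply the independence between rounds that the classifiers lack.

The proof of Lemma 3.4 also applies to benchmarks that are finite mixtures of finite trees with fresh answers to repeated queries, with load counted as the expected number of queries. Hence, for $\lambda\ge F(K,\varepsilon)$, the ability to resample a classifier is worth at most $\varepsilon$ in accuracy.

### 3.3. Limits of Preservation

**Theorem 3.6.**

*(a) For all large $K$ and every $\lambda\in[K,\exp(K^{1/3})]$, there is a law $P$, with marginals $\Psi$ and pairwise independent labels given the class, such that*
$$\theta_\Psi(\lambda)\ge1-o(1),\qquad \theta_P(\lambda')\le O\Big(\sqrt{\frac{\lambda}{\lambda'\log K}}\Big)+o(1)\quad\text{for all }\lambda'>0 .$$
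*The $o(1)$ terms depend only on $K$. If $\lambda\ge K^3$, the law can also satisfy Assumption 5.1 with $\rho=K^{-2}$.*

*(b) Let $K\ge256$ be a power of two, let $\Delta\ge1$ be an integer, and let $\lambda=\Delta K/(32\ln K)$. Some $\Delta$-correlated law has $\theta_\Psi(\lambda)\ge1-1/K$, while $\theta_P(\lambda')\le\frac12+\frac1{2K}$ for all $\lambda'>0$.*

In particular, $F(K,1/2)>\exp(K^{1/3})$ for large $K$. We next match the lower bound in (a).

## 4. Belief Aided Scheduling

### 4.1. Routing with Class Quotas

**Parameters:** Fix $\varepsilon\in(0,1)$. Put
$$N=\lfloor\lambda/6\rfloor,\qquad T=\lceil\varepsilon^{-2}\ln K\rceil,\qquad \tilde p_k=\max(p_k,\varepsilon/K).$$
Choose *quotas* $n_k\in[4N\tilde p_k,\,6N\tilde p_k]$. A *routing table* is a member of
$$\mathcal X=\Big\{x\in\mathbb R_+^{K\times M}:\ \sum_kn_kx_{ki}\le1\text{ for all }i\Big\}.$$

Let $\pi$ attain $\theta_\Psi(\lambda)$. Let $\Pi_k$ be the law under $\Psi$, given $Y=k$, of its transcript, including its random seed and output. Call $k$ *rare* if $p_k<\varepsilon/K$. Set $x^*_{ki}=0$ for rare $k$, and $x^*_{ki}=\Pi_k(\pi\text{ queries }i)$ otherwise. Then $x^*\in\mathcal X$, since $\sum_kn_kx^*_{ki}\le6N/\lambda$.

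> **Algorithm 1** Square-root Beliefs with Quotas
>
> **Input:** $N$ samples and tables $x^1,\dots,x^T\in\mathcal X$.
>
> Initialize $b_{jk}=1/K$ for each sample $j$ and class $k$. For $t=1,\dots,T$:
>
> 1. *Quota.* Set $s_k=\min(1,n_k/\sum_jb_{jk})$ and $B_{jk}=s_kb_{jk}$.
> 2. *Routing.* Each classifier $i$ independently picks at most one sample. It picks $j$ with probability $a_{ji}=\sum_kB_{jk}x^t_{ki}$ and reveals $L_{ji}$.
> 3. *Update.* Set $b_{jk}\propto B_{jk}\prod_{i\text{ picks }j}\sqrt{C_i(k,L_{ji})}$, normalized over $k$.
>
> **Output:** Choose a round uniformly. Draw $Z_j$ from the belief of sample $j$ at the start of that round. Give the sample the output of a transcript drawn from $\Pi_{Z_j}$.

**Description:** The quotas give $\sum_ja_{ji}\le1$, so the routing step is well defined. A label that is picked again is used again in the update. Each classifier answers at most once per round, so the load is at most $T/N$ under any law.

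**Time Complexity:** Given the tables, a round takes $O(NKM)$ arithmetic operations. Section 5 shows how to learn the tables and the output rule without computing $\pi$.

### 4.2. Analysis of Algorithm 1

**Theorem 4.1.** *There is an absolute constant $c_0$ such that the following holds for $\varepsilon\in(0,1)$ and $\lambda\ge c_0\Delta K^3/\varepsilon^3$. Run Algorithm 1 with tolerance $\varepsilon/58$ and $x^t=x^*$. Under every $\Delta$-correlated law with marginals $\Psi$, it has*
$$\text{load}\le\frac{c_0\log K}{\varepsilon^2\lambda},\qquad\text{accuracy}\ge\theta_\Psi(\lambda)-\varepsilon .$$

The analysis measures the progress available in a round. For a table $x$, a vector $B\ge0$ with $|B|\le1$, and a class $y$, define
$$D_k=\sum_{k'}B_{k'}\sum_ix_{k'i}h_i(y,k),\qquad u(x;B,y)=1-|B|+\sum_kB_k\min(1,D_k).$$
Note that $0\le u\le1$. Let $U_t(x)=\mathbb E\,\frac1N\sum_ju(x;B^t_j,Y_j)$, where $B^t$ is the matrix in round $t$.

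The first lemma says that progress must run out. The second says that, when it does, the belief rests on classes that $\pi$ cannot distinguish from the truth.

**Lemma 4.2.** *If $P$ is $\Delta$-correlated and $N\ge\Delta K^3/\varepsilon^3$, then any fixed tables in $\mathcal X$ satisfy $\frac1T\sum_tU_t(x^t)\le5\varepsilon^2$.*

**Lemma 4.3.** *For every probability vector $b$, every $0\le B\le b$, and every class $y$,*
$$\sum_kb_k\,\mathrm{TV}(\Pi_y,\Pi_k)\le\sum_{k\text{ rare}}B_k+23\sqrt{u(x^*;B,y)} .$$

## 5. Learning without Ground Truth

An *exploration sample* is an unlabeled sample that is sent to every classifier. The following condition is that of Basu et al., with diagonal dominance required only on average.

**Assumption 5.1.** *For some $\rho>0$, all $p_k$ and $C_i(k,\ell)$ are at least $\rho$, and*
$$\frac1M\sum_i\big(C_i(k,k)-C_i(k,k')\big)\ge\rho\qquad\text{for all }k\ne k'.$$

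**Theorem 5.2.** *Let $P$ be $\Delta$-correlated and satisfy Assumption 5.1. A learner is given $K,M,\rho,\varepsilon$, a rate $\lambda\le M$, and exploration samples. There are an absolute constant $c_1$ and a function $F'$ such that each of the following can be done with probability at least $1-\varepsilon$.*

*(a) If $\lambda\ge c_1\Delta K^3/(\rho^5\varepsilon^3)$, find a batch policy with load at most $c_1\log K/(\varepsilon^2\lambda)$ and accuracy at least $\theta_\Psi(\lambda)-\varepsilon$. The numbers of samples and arithmetic operations are polynomial in $M,K,1/\varepsilon$.*

*(b) If $M\ge F'(K,\rho,\varepsilon)\Delta$, find a policy with load at most $1/\lambda$ and accuracy at least $\theta_\Psi(\lambda)-\varepsilon$. For fixed $K,\rho,\varepsilon$, the numbers of samples and operations are polynomial in $M$.*

**Remarks on Theorem 5.2:** Exploration happens once and does not affect long-run rates. By (b), for fixed $K$ and $\rho$, the condition $\Delta=o(M)$ can replace mutual independence at all rates up to $M$. By Theorem 3.6(a), the dependence of the load on $K$ in (a) cannot be improved, even with full knowledge and unlimited computation.

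## 6. Related Work

The model descends from Dawid & Skene (1979). Correlated votes have been studied for majority rule (Ladha, 1992) and for unsupervised aggregation with structured dependence (Jaffe et al., 2016; Balasubramanian et al., 2026). If correlations are unrestricted, following the best single source is robustly optimal for two states and two actions (de Oliveira et al., 2021). These works aggregate given labels and have no per-classifier capacity constraint. Pairwise independence has also been studied in stochastic selection (Caragiannis et al., 2021), where Dughmi et al. (2024) found a tight logarithmic loss for matroid prophet inequalities.

The closest works are Basu et al. (2019) and Massoulié & Xu (2016). The former treats fixed answers and the latter allows resampling, but both assume conditional independence. The same is true of active testing in Chernoff (1959) and Gan et al. (2021). Chen et al. (2017) handle dependence through a known latent variable model. Our policies use no model of the dependence, and we compare them with the optimum of the independent model. Our load is the quantity called revealment in the study of Boolean functions (Benjamini et al., 2005).

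Several tools are borrowed. Smoothing a value function to compare continuous control with piecewise constant control follows Krylov (1999). Hellinger transforms come from the theory of statistical experiments (Le Cam, 1986). Algorithm 1 combines posterior sampling (Thompson, 1933), square-root likelihoods (Walker & Hjort, 2001), and multiplicative updates with matrix rescaling (Helmbold & Warmuth, 2009). Inequality (7) is a known subadditivity property (Jayram, 2009; Foster et al., 2024), which we reprove for completeness. The lower bounds use the standard parity constructions of pairwise independence and secret sharing.

We leave open the best exponent of $K$ in the threshold of Theorem 4.1, which lies between one and three, and an explicit upper bound on $F$.

## A. Proof of Lemma 3.2

For any one sample, the scheduler acts as a randomized policy, because arrivals and other samples are independent of that sample's tuple. Stability gives times $t\to\infty$ at which the expected backlog is bounded. By such a time, all but $o(t)$ of the first $\lfloor\lambda t\rfloor$ samples have departed, in expectation. Each classifier has answered at most $t$ queries. The uniform mixture of these samples' policies therefore has load at most $1/\lambda+o(1)$. By thinning, its accuracy is at most $\theta_P(\lambda)+o(1)$.

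For the converse, group arrivals into cohorts of $n$ batches. A batch makes at most $NM$ distinct queries, which we issue sequentially. Use frames of $\lceil(1+\eta)nN/\lambda\rceil$ slots. In each frame, admit one complete cohort if available, and perform the next query of every active batch. Abandon any batch whose query does not fit.

Without abandonment, the number of requests to a classifier in a frame is, given the admission times, a sum of independent indicators with mean at most $nN/\lambda$. Abandonment only removes requests. The expected overflow is thus $o(n)$, so the loss in accuracy vanishes as $n\to\infty$. At most $NM$ cohorts are active. For a rate below $\lambda$, small $\eta$ and large $n$, the admission queue has bounded increments and negative drift whenever it holds a cohort. Its expected length is therefore bounded. ∎

## B. Proof of Theorem 3.3

### B.1. Proof of Lemma 3.4

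Assume $\varepsilon\le1/10$. By thinning and rescaling $\varepsilon$, it suffices to obtain load $(1+O(\varepsilon))/\lambda$ and accuracy $\theta_\Psi(\lambda)-O(\varepsilon)$. The auxiliary constants below depend only on $K$ and $\varepsilon$.

**Step 1: a priced problem.** Fix prices $c\in\mathbb R_+^M$. A round costs $\beta+\langle a,c\rangle$, where $\beta>0$ is chosen in Step 4. For a design $\sigma$ and $w\in\mathbb R_+^K$, set
$$v_k(\sigma)=\mathbb E\big[\mathbf 1\{\text{output}=k\}-\min(\text{total cost},1/\varepsilon)\mid Y=k\big],\qquad V(w)=\sup_\sigma\sum_kw_kv_k(\sigma).$$
The function $V$ is convex, homogeneous of degree one, and $1/\varepsilon$-Lipschitz in $\ell_1$. Also $V(w)\ge\max_kw_k$.

On homogeneous functions bounded by a multiple of $|w|$, define
$$A_if(w)=\sum_\ell f(w\circ C_i(\cdot,\ell))-f(w),\qquad \mathsf T_af(w)=\sum_of\big(w\circ(Q_k^a(o))_k\big).$$
The $A_i$ are bounded commuting operators, and $\mathsf T_a=\exp(\sum_ia_iA_i)$. Running one round and then continuing nearly optimally shows that
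$$\mathsf T_aV(w)\le V(w)+(\beta+\langle a,c\rangle)|w|.$$

**Step 2: smoothing.** Let the variables $\ln\xi_k$ be independent Laplace variables of scale $\gamma<1/2$, with $\gamma$ so small that $\mathbb E|\xi_k-1|\le\varepsilon^2$. Put $\bar V(w)=\mathbb EV(w\circ\xi)$. Then $|\bar V(w)-V(w)|\le\varepsilon|w|$, the function $\bar V$ is $2/\varepsilon$-Lipschitz, and
$$\mathsf T_a\bar V(w)-\bar V(w)\le(1+\varepsilon)(\beta+\langle a,c\rangle)|w|. \tag{1}$$

Let $G_i=A_i\bar V$, so that $G_i(w)=\mathbb E(A_iV)(w\circ\xi)$. Convexity and homogeneity give $A_iV\ge0$. Translating a Laplace density by $z$ changes it by a factor of at most $e^{|z|/\gamma}$. Hence, if $w$ has support $S$,
$$G_i(w\circ z)\ge G_i(w)\prod_{k\in S}\min(z_k,1/z_k)^{1/\gamma}\qquad(z\in\mathbb R_+^K). \tag{2}$$

**Step 3: a bound at one belief.** Let $|w|=1$, with support $S$. Put $h_i^S=\sum_{k,k'\in S}h_i(k,k')$ and $\eta=(\varepsilon\gamma/(3K))^2$. Suppose that the intensities satisfy
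$$\sum_ia_ih_i^S\le\eta. \tag{3}$$
For $s\in[0,1]$ and $y,k\in S$, we have $h(Q_y^{sa},Q_k^{sa})=1-\exp(-s\sum_ia_ih_i(y,k))\le\eta$.

Fix $y\in S$, and let $Z_k=Q^{sa}_k/Q^{sa}_y$ under $Q_y^{sa}$. Then $\mathbb E|1-Z_k|\le2\sqrt{2\eta}$ for $k\in S$. By nonnegativity, homogeneity and (2),
$$\mathsf T_{sa}G_i(w)\ge\mathbb EG_i(w\circ Z)\ge G_i(w)\Big(1-\frac1\gamma\sum_{k\in S}\mathbb E|1-Z_k|\Big)\ge(1-\varepsilon)G_i(w).$$
Integrating $\frac d{ds}\mathsf T_{sa}\bar V=\sum_ia_i\mathsf T_{sa}G_i$ and using (1) gives
$$\sum_ia_iG_i(w)\le(1+3\varepsilon)\langle a,c\rangle+2\beta .$$

Set $\delta=\varepsilon^2/K$ and $\kappa=\varepsilon\delta/K^2$, and define
$$e_i(w)=\big(G_i(w)-(1+3\varepsilon)c_i-\kappa h_i^S\big)^+ .$$
Take $a_i=(s/\lambda)\mathbf 1\{e_i(w)>0\}$, with the largest $s\le1$ allowed by (3). The preceding bound becomes
$$\sum_ia_ie_i(w)+\kappa\sum_ia_ih_i^S\le2\beta .$$
If $2\beta<\kappa\eta$, then (3) is strict, which forces $s=1$. Thus
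$$\sum_ie_i(w)\le2\beta\lambda. \tag{4}$$

**Step 4: a finite net.** Consider the probability vectors whose nonzero coordinates are all at least $\delta$. By compactness and (2), they have a finite subset $\mathcal N$, depending only on $K$ and $\varepsilon$, with the following property. Each such $w$ has some $w'\in\mathcal N$ with the same support and with $G_i(w)\le(1+\varepsilon)G_i(w')$ for all $i$. Choose $\beta$ so that $2\beta<\kappa\eta$ and $2\beta\,\#\mathcal N\le\varepsilon$.

**Step 5: comparison with an optimal policy.** An optimal policy is a mixture of deterministic trees. In each tree, assign weights $w^\nu$ to the nodes as follows. Start with $p$. On entering a node, including the root, set to zero every coordinate smaller than $\delta$ times the current total. If the node queries $i=i(\nu)$, pass $w^\nu\circ C_i(\cdot,\ell)$ to child $\ell$.

The nodes at which a given class is removed form an antichain. The total removed mass is therefore at most $K\delta=\varepsilon^2$. The accuracy of the tree is at most
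$$\varepsilon^2+\sum_{\text{leaves}}\max_kw_k^\nu\le2\varepsilon+\sum_{\text{leaves}}\bar V(w^\nu)\le V(p)+5\varepsilon+\sum_{\text{internal}}G_{i(\nu)}(w^\nu). \tag{5}$$
The last step telescopes $\bar V$ and charges $2\varepsilon$ for the removals.

Telescoping $\sqrt{w_kw_{k'}}$ in the same way gives $\sum_\nu\sqrt{w_k^\nu w^\nu_{k'}}\,h_{i(\nu)}(k,k')\le1$. On the support $S(\nu)$ of $w^\nu$, each coordinate is at least $\delta|w^\nu|$. Hence
$$\sum_\nu|w^\nu|\,h_{i(\nu)}^{S(\nu)}\le K^2/\delta .$$
Averaged over the mixture, we also have $\sum_{\nu:i(\nu)=i}|w^\nu|\le1/\lambda$. Step 4 gives
$$G_i(w^\nu)\le(1+\varepsilon)|w^\nu|\Big((1+3\varepsilon)c_i+\kappa h_i^{S(\nu)}+\sum_{w'\in\mathcal N}e_i(w')\Big).$$
Substituting these bounds and (4) into (5), we obtain
$$V(p)\ge\theta_\Psi(\lambda)-8\varepsilon-(1+5\varepsilon)|c|/\lambda .$$

**Step 6: removing the prices.** Take a design whose value at $p$ is nonnegative and at least $V(p)-\varepsilon$. Its expected capped cost is at most one, so its cost exceeds $1/\varepsilon$ with probability at most $\varepsilon$. Stop it just before this would happen. The stopped design has at most $R=\lceil1/(\beta\varepsilon)\rceil$ rounds and satisfies
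$$\text{accuracy}-\sum_ic_i\Big(\text{load}_i-\frac{1+5\varepsilon}\lambda\Big)\ge\theta_\Psi(\lambda)-10\varepsilon .$$
The number $R$ does not depend on $c$. The accuracy–load vectors of randomized $R$-round designs form a convex set, and the design with no queries satisfies the load constraints strictly. By Lagrange duality, the supremum of accuracy subject to load $(1+5\varepsilon)/\lambda$ is at least $\theta_\Psi(\lambda)-10\varepsilon$. ∎

### B.2. Proof of Lemma 3.5

Condition on $Y=y$. For an outcome $o$, let $b(o)$ be the probability vector proportional to $(Q_k^a(o))_k$. Almost surely $b_y>0$, in both real and ideal rounds.

**Claim.** For every continuous $f$ on the simplex,
$$\mathbb E\,\big|\mathbb E_{\rm real}[f(b)\mid L]-\mathbb E_{\rm ideal}f(b)\big|\to0\quad\text{as }\Delta/\lambda\to0, \tag{6}$$
uniformly over $M$, $P$, $a$ and $y$.

Suppose that (6) fails along a sequence of instances, which we may take to have the same $y$. Put $Z_k=b_k/b_y$. For $\alpha\ge0$ with $|\alpha|\le1/2$, and with $0^0=1$, let
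$$Z^\alpha=\prod_kZ_k^{\alpha_k},\qquad r_i=\prod_k\Big(\frac{C_i(k,L_i)}{C_i(y,L_i)}\Big)^{\alpha_k},\qquad d=\sum_ia_i(1-\mathbb Er_i).$$
The Poisson generating function gives
$$\mathbb E_{\rm real}[Z^\alpha\mid L]=\exp\Big(\sum_ia_i(r_i-1)\Big),\qquad\mathbb E_{\rm ideal}Z^\alpha=e^{-d}.$$

Hölder's inequality gives $\mathbb Er_i^2\le1$, so $\operatorname{Var}r_i\le\mathbb E(r_i-1)^2\le2(1-\mathbb Er_i)$. The real exponent therefore has mean $-d$ and variance at most $2d\Delta/\lambda$. Since $\sup_{d\ge0}|e^{-d+t\sqrt d}-e^{-d}|\to0$ as $t\to0$, the difference of the two transforms tends to zero in probability.

By a diagonal argument, we can choose a subsequence and fixed label vectors along it with two properties. The difference in (6) stays bounded away from zero, and the difference of transforms vanishes for every rational $\alpha$.

Both resulting sequences of laws satisfy $\mathbb E\sqrt{Z_k}\le1+o(1)$. They are thus tight, and $Z^\alpha$ is uniformly integrable for $|\alpha|<1/2$. Pass to weak limits $\mu$ and $\mu'$. Their transforms agree at all rational $\alpha$ with $|\alpha|<1/2$.

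Now fix $S\subseteq[K]$ and consider $\alpha$ with support exactly $S$. The transform is then the Laplace transform of the law of $(\ln Z_k)_{k\in S}$, restricted to the event that these coordinates are finite. By continuity, the two Laplace transforms agree on an open set. Hence these restricted laws agree for every $S$, and inclusion–exclusion gives $\mu=\mu'$. Since $Z_y=1$, the function $f(Z/|Z|)$ is bounded and continuous. This contradicts the choice of label vectors and proves (6).

**The transformation.** Take a finite continuous partition of unity $(\phi_u)$ on the simplex, with supports of $\ell_\infty$-diameter at most $\varepsilon/(2K)$. Let $\bar Q=\frac1K\sum_kQ_k^a$. Given $o$, draw $u$ with probability $\phi_u(b(o))$. Then draw $O$ from the law $\bar Q_u$ proportional to $\bar Q\cdot\phi_u(b)$.

The density of $Q_y^a$ with respect to $\bar Q$ is $Kb_y$. If the input is ideal, the output has density
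$$K\sum_u\phi_u(b)\,\mathbb E_{\bar Q_u}b_y ,$$
which is everywhere within $\varepsilon/2$ of $Kb_y$. Apply (6) to the finitely many $\phi_u$. For large $\lambda/\Delta$, a real input changes the law of $u$ given $L$ by at most $\varepsilon/2$ in expected total variation. ∎

### B.3. Completion of the Proof

Take the $R$-round design of Lemma 3.4. Implement each round by a real round, followed by the transformation of Lemma 3.5 with tolerance $\varepsilon/R^2$.

Given $(Y,L)$, the total variation distance between the implemented and ideal transcripts is at most the sum of the one-round distances, averaged along the ideal history. That history is independent of $L$ given $Y$. The expected distance is therefore at most $\varepsilon/R$.

Accuracy changes by at most $\varepsilon$. The total intensity sent to classifier $i$ is a function of the transcript bounded by $R/\lambda$, so its expectation is at most $(1+\varepsilon)/\lambda$. This bounds the probability of querying $i$. Thinning and rescaling $\varepsilon$ finish the proof. ∎

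## C. Proof of Theorem 3.6

### C.1. Part (a)

**Construction.** Let $m=2^d$ be the largest power of two not exceeding $\frac14\log_2K$. Take $n=\lceil16\lambda/m^2\rceil$ complete binary trees of depth $d$. Each node of depth $t<d$ holds $m^22^{-t}$ triples of classifiers. Each leaf holds $m$ classifiers. Thus $M=nm^2(3d+1)$. The prior is uniform.

Independently for each class, choose a uniform root-to-leaf path in every tree. For each triple on these paths, choose three bits uniformly, subject to their parity being the direction that the path takes at that node. These choices are part of the instance and will be fixed.

Given class $k$, the classifiers answer as follows.

- A leaf classifier returns $k$ if its leaf is on a path of $k$, and returns $0$ otherwise.
- In each triple, independently, the set of *visible* members is uniform among the four subsets of even size. The other members return the label $2$.
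- A visible member returns its bit if its node is on a path of $k$. Otherwise it returns a fresh fair bit.

The visibility indicators are fair and pairwise independent, so the labels are pairwise independent given the class. Under $\Psi$, a triple is fully visible with probability $1/8$. Under $P$, it never is.

**The independent ensemble.** By Hoeffding's inequality, except with probability $2nm\,e^{-2K/m^2}=o(1)$, every node of depth $t$ lies on the paths of at most $2K2^{-t}$ classes.

Choose a tree uniformly and start at its root. At each internal node, examine triples in random order until one is fully visible, and follow its parity. At the leaf, query a random classifier and output its answer. This fails with probability at most $d(7/8)^{2m}=o(1)$.

At most eight triples are examined per visited node on average. A classifier at depth $t<d$ is therefore queried with probability at most
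$$\frac{2\cdot2^{-t}}n\cdot\frac8{m^22^{-t}}=\frac{16}{nm^2}\le\frac1\lambda .$$
For a leaf classifier the bound is $2/(nm^2)$. Hence $\theta_\Psi(\lambda)\ge1-o(1)$.

**Prices.** Give a classifier at depth $t<d$ the price $2^{-t}/m$, and a leaf classifier the price $1/m$. The prices sum to at most $7nm$. A policy with load $1/\lambda'$ thus spends at most
$$\alpha:=7nm/\lambda'=O\big(\lambda/(\lambda'\log K)\big)$$
in expectation. We may assume that $\alpha<1$.

**Cheap transcripts.** Call a list $\tau$ of distinct classifiers and their answers *quiet* if:

- its total price is at most one;
- its leaf answers are $0$ and its other answers lie in $\{0,1,2\}$;
- no triple has three visible answers in it.

A quiet list has at most $m^2$ entries. There are therefore at most $(3M+1)^{m^2}=\exp(O(K^{1/3}\log^2K))$ quiet lists.

Let $J_k(\tau)$ count the visible answers of $\tau$ at nodes on the paths of $k$. Put $w_k(\tau)=2^{J_k(\tau)}$ if these answers agree with the bits of $k$, if $J_k(\tau)\le m$, and if $\tau$ queries no leaf on a path of $k$. Otherwise put $w_k(\tau)=0$.

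For a fixed quiet $\tau$, the variables $w_k(\tau)$ are i.i.d. over $k$ and lie in $[0,K^{1/4}]$. Any two bits of a triple are uniform given the paths, so agreement has conditional probability $2^{-J_k(\tau)}$. A node of depth $t$ is on a path with probability $2^{-t}$. Markov's inequality and a union bound now give
$$\mathbb Ew_k(\tau)=\Pr\big(J_k(\tau)\le m,\ \text{no queried leaf is on a path}\big)\ge1-\mathrm{price}(\tau).$$
By Hoeffding's inequality, the bound
$$\frac1K\sum_kw_k(\tau)\ge1-\mathrm{price}(\tau)-K^{-1/20}$$
fails with probability at most $\exp(-2K^{2/5})$. We fix an instance in which it holds for every quiet list and the earlier bound on nodes also holds.

**The dependent ensemble.** Consider a deterministic policy that always spends at most $\sqrt\alpha$. Let $Q$ be the law of its transcript when visibility is distributed as under $P$, all visible answers are fresh fair bits, and all leaves answer $0$. This law is supported on quiet lists. Whenever $w_k(\tau)>0$,
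$$P(\tau\mid Y=k)=Q(\tau)w_k(\tau).$$

Let $\mathcal G$ be the event that the actual transcript $\tau$ is in the support of $Q$ and $w_Y(\tau)>0$. Then
$$P(\mathcal G)=\sum_\tau Q(\tau)\frac1K\sum_kw_k(\tau)\ge1-\sqrt\alpha-K^{-1/20}.$$
Each transcript determines one output, so $P(\mathcal G,\text{ correct})\le K^{1/4}/K$. The accuracy is thus at most $\sqrt\alpha+2K^{-1/20}$. The same bound holds for mixtures.

Finally, stop an arbitrary policy of load $1/\lambda'$ just before its spending would exceed $\sqrt\alpha$. By Markov's inequality, this affects it with probability at most $\sqrt\alpha$. Hence $\theta_P(\lambda')\le2\sqrt\alpha+2K^{-1/20}$.

**Regularity.** Suppose that $\lambda\ge K^3$, so $M\ge K^3$. Shift each classifier's labels by a fixed residue modulo $K$. Then let each classifier independently replace its answer by $Y$ with probability $1/K$, and by a uniform label with probability $1/K$. Pairwise independence is preserved, and all confusion entries are at least $K^{-2}$.

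For independent uniform shifts, each average diagonal margin has mean $1/K$. By Hoeffding's inequality, all margins are at least $1/(2K)$, except with probability $K^2e^{-K/8}$. Fix such shifts.

Both the tree-walking policy and the stopped policies make $O(m^2)$ queries, so they meet a replaced answer with probability $O(m^2/K)$. Their accuracies change by $o(1)$. The load of the tree-walking policy rises by $O(m^2/(nK))=o(1/\lambda)$, which thinning removes. ∎

### C.2. Part (b)

Identify the classes with $\mathbb F_2^s$, where $K=2^s$. Let $Y$ and $Y'$ be independent and uniform. For each nonzero $a\in\mathbb F_2^s$, an independent fair coin sets $L_a$ equal to $\langle a,Y\rangle$ or $\langle a,Y'\rangle$. These labels are pairwise independent given $Y$. Taking $\Delta$ identical copies of each gives a $\Delta$-correlated law.

The pairs $(Y,L)$ and $(Y',L)$ have the same law. Any guess based on $L$ therefore satisfies
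$$2P(\text{guess}=Y)=P(\text{guess}=Y)+P(\text{guess}=Y')\le1+1/K .$$

Under $\Psi$, each label equals $\langle a,Y\rangle$ independently with probability $3/4$. For $k\ne y$, exactly $\Delta K/2$ classifiers have $h_i(y,k)=1-\sqrt3/2>1/8$. Query each classifier independently with probability $1/\lambda$, and output a maximum likelihood class. Markov's inequality for the square root of the likelihood ratio bounds the error under class $y$ by
$$\sum_{k\ne y}\prod_i\Big(1-\frac{h_i(y,k)}\lambda\Big)\le K\exp\Big(-\frac{\Delta K}{16\lambda}\Big)=\frac1K .\qquad∎$$

## D. Proof of Theorem 4.1

### D.1. Proof of Lemma 4.2

Let $n_{\min}=\min_kn_k\ge4N\varepsilon/K$. Every entry of a routing table is at most $1/n_{\min}$.

**Fluctuations.** For a sample of class $y$ and a fixed table $x$, define
$$r_{ik}=\sqrt{\frac{C_i(k,L_i)}{C_i(y,L_i)}},\qquad W=\max_{k',k}\Big(\sum_ix_{k'i}\big(r_{ik}-1+\tfrac12h_i(y,k)\big)\Big)^+ .$$
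Given $Y=y$, we have $\mathbb Er_{ik}=1-h_i(y,k)$ and $\operatorname{Var}r_{ik}\le2h_i(y,k)$.

The inner sum thus equals $X-d/2$, where $d=\sum_ix_{k'i}h_i(y,k)$, $\mathbb EX=0$ and $\mathbb EX^2\le2\Delta d/n_{\min}$. If $d>0$, then $(X-d/2)^+\le X^2/(2d)$. If $d=0$, then $X=0$ almost surely. Summing over the pairs $(k',k)$ gives
$$\mathbb EW\le\Delta K^2/n_{\min}\le\varepsilon^2/4 .$$

**Quotas.** Let $\mathcal E$ be the event that each class $k$ occurs at most $n_k/2$ times in the batch. By Chebyshev's inequality,
$$P(\mathcal E^c)\le\sum_k\frac1{N\tilde p_k}\le\frac{K^2}{\varepsilon N}\le\frac{\varepsilon^2}2 .$$
On $\mathcal E$, in every round,
$$-\sum_j\ln s_{Y_j}\le\sum_k\frac{n_k}2\Big(\frac1{s_k}-1\Big)=\frac12\sum_k\Big(\sum_jb_{jk}-n_k\Big)^+=\frac12\sum_j(1-|B_j|).$$

**Potential.** Let $\Phi=-\sum_j\ln b_{jY_j}$. It starts at $N\ln K$ and stays nonnegative and almost surely finite. Its change in a round is
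$$-\sum_j\ln s_{Y_j}+\sum_j\ln\sum_kB_{jk}\prod_{i\text{ picks }j}r_{jik},$$
where $r_{jik}$ is $r_{ik}$ for sample $j$.

Condition on all classes, all labels and all earlier picks. Different classifiers pick independently. By Jensen's inequality, the expected second logarithm for sample $j$ is at most
$$\ln\sum_kB_{jk}\exp\Big(\sum_ia_{ji}(r_{jik}-1)\Big)\le W_j+\ln\sum_kB_{jk}e^{-D_{jk}/2}.$$
Here $W_j$ and $D_{jk}$ are computed with the current table. Using $\ln z\le z-1$ and $1-e^{-D/2}\ge\frac13\min(1,D)$, the right side is at most
$$W_j-(1-|B_j|)-\frac13\sum_kB_{jk}\min(1,D_{jk}).$$

On $\mathcal E$, the expected change of $\Phi$ is therefore at most $\sum_j\big(W_j-\frac13u(x^t;B_j,Y_j)\big)$. Sum over the rounds, and use $u\le1$ outside $\mathcal E$. This gives
$$\frac1T\sum_tU_t(x^t)\le\frac{3\ln K}T+\frac{3\varepsilon^2}4+\frac{\varepsilon^2}2\le5\varepsilon^2 .\qquad∎$$

### D.2. Proof of Lemma 4.3

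All probabilities in this proof refer to $\Psi$.

**Step 1: subadditivity.** The transcript laws of any policy satisfy
$$h(\Pi_y,\Pi_k)\le10\,\mathbb E_y\sum_{i\text{ queried}}h_i(y,k). \tag{7}$$
To prove this, let $R_t$ be the square root of the likelihood ratio of $k$ to $y$ after $t$ queries, held constant after termination. Let $\tau$ be the first time that $R_t>2$, or $M$ if there is none. A query to $i$ multiplies the conditional mean of $R_t$ by $1-h_i(y,k)$. Hence
$$g:=1-\mathbb E_yR_\tau\le2\,\mathbb E_y\sum_{i\text{ queried}}h_i(y,k).$$
Since $\mathbb E_yR_\tau^2\le1$, we have $\mathbb E_y(R_\tau-1)^2\le2g$. Also,
$$R_\tau-R_M\le R_\tau\mathbf 1\{R_\tau>2\}\le2(R_\tau-1)^2 .$$
Thus $h(\Pi_y,\Pi_k)=1-\mathbb E_yR_M\le5g$, which proves (7).

**Step 2: decoupling.** Let $q$ be a probability vector supported on classes that are not rare. We claim that
$$\sum_kq_kh(\Pi_y,\Pi_k)\le240\,G,\qquad G=\sum_{k',k}q_{k'}q_k\sum_ix^*_{k'i}h_i(y,k). \tag{8}$$

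Charge $\sum_kq_kh_i(y,k)$ for a query to $i$. Then $G$ is the expected total charge of $\pi$ when the class has law $q$. Halt $\pi$ just before its total charge would exceed $1/80$. Let $\Pi'_k$ be the resulting transcript laws, let $A\le1/80$ be the charge incurred, and put $H=\sum_kq_kh(\Pi_y',\Pi_k')$.

By (7), $H\le10\,\mathbb E_yA$. The pointwise inequality $\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2$ gives
$$\mathbb E_yA\le2\,\mathbb E_kA+\tfrac1{20}h(\Pi'_y,\Pi'_k).$$
Averaging over $k\sim q$ yields $H\le20G+H/2$, so $H\le40G$.

Transcripts that are not halted have the same probabilities under both policies. On halted transcripts, use $\sqrt{\mu\nu}\le\frac32\nu+(\sqrt\mu-\sqrt\nu)^2$. It follows that
$$h(\Pi_y,\Pi_k)\le3h(\Pi_y',\Pi_k')+\tfrac32\Pi'_k(\text{halted}).$$
By Markov's inequality, the $q$-average of the halting probability is at most $80G$. This proves (8).

**Step 3: truncation.** Write $u=u(x^*;B,y)$. Let $S$ consist of the classes that are not rare and have $D_k\le1$, and put $s=\sum_{k\in S}B_k$. If $s>0$, apply (8) with $q=B\mathbf 1_S/s$. Then $G\le u/s^2$, and Cauchy–Schwarz gives
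$$\sum_{k\in S}B_k\mathrm{TV}(\Pi_y,\Pi_k)\le s\sqrt{480u/s^2}\le22\sqrt u .$$
This bound is trivial if $s=0$. The remaining mass of $b$ is at most
$$1-|B|+\sum_{k:D_k>1}B_k+\sum_{k\text{ rare}}B_k\le u+\sum_{k\text{ rare}}B_k .$$
Since $u\le\sqrt u$, the lemma follows. ∎

### D.3. Completion of the Proof

Run the algorithm with tolerance $\varepsilon$, and suppose that $N\ge\Delta K^3/\varepsilon^3$. The quotas bound the average mass of $B_j$ on rare classes by $\sum_{k\text{ rare}}n_k/N\le6\varepsilon$. Lemmas 4.2 and 4.3, with Jensen's inequality, give
$$\mathbb E\,\frac1N\sum_j\mathrm{TV}(\Pi_{Y_j},\Pi_{Z_j})\le6\varepsilon+23\sqrt5\,\varepsilon\le58\varepsilon .$$
Drawing the output from $\Pi_{Y_j}$ would have accuracy $\theta_\Psi(\lambda)$. Drawing it from $\Pi_{Z_j}$ therefore loses at most $58\varepsilon$. The load is at most $T/N=O(\log K/(\varepsilon^2\lambda))$. Replacing $\varepsilon$ by $\varepsilon/58$ proves the theorem. ∎

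## E. Proof of Theorem 5.2

It suffices to obtain errors and failure probabilities $O(\varepsilon)$ and then rescale.

Let $\hat Y$ be the plurality label of an exploration sample. Given $Y=y$, the vote difference between $y$ and any other class has mean at least $\rho M$ and variance at most $\Delta M$. Hence
$$P(\hat Y\ne Y)\le\eta:=\frac{K\Delta}{\rho^2M}.$$

### E.1. Part (a)

We may assume that $N\ge\Delta K^3/(\rho^5\varepsilon^3)$. Since $M\ge6N$, we have $\eta\le\varepsilon^2$ and $\zeta:=2\eta/\rho^2\le1/12$.

**Marginals.** With $O(M^2\log(MK/\varepsilon))$ samples, estimate the probabilities of all events $\{\hat Y=k\}$ and $\{\hat Y=k,L_i=\ell\}$ to within $1/M\le\eta$. The corresponding events for $Y$ have probability at least $\rho^2$, so we obtain their probabilities with relative error at most $\zeta$.

The quotas $n_k=5N\max(\hat p_k,\varepsilon/K)$ are then admissible. Each estimated confusion entry is within a factor $1+3\zeta$ of the true entry.

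Use the estimated matrices in Algorithm 1. Each $r_{ik}$ changes by at most $3\zeta/\sqrt\rho$, and each estimated $h_i(y,k)$ has error at most $3\zeta$. Uniformly over tables, the change in $W$ and the error in each estimated $D_k$ are at most
$$\frac{3\zeta M}{\sqrt\rho\,n_{\min}}\le\varepsilon^2 .$$
The proof of Lemma 4.2, with the new ratios, thus gives $\frac1T\sum_tU_t(x^t)\le8\varepsilon^2$ for any tables fixed independently of the batch.

**Tables.** Choose the tables in order. Once $x^1,\dots,x^{t-1}$ are fixed, the function $U_t$ is determined. Simulate the first $t-1$ rounds on fresh exploration batches. Let $\hat U_t$ be the empirical version of $U_t$, with $\hat Y$ and the estimated $h_i$ in place of the true values.

The function $u$ takes values in $[0,1]$ and is $M$-Lipschitz in the sup norm of $x\in\mathcal X\subseteq[0,1]^{KM}$. Apply Hoeffding's inequality on an $(\varepsilon^2/M)$-net. With
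$$O\big(\varepsilon^{-4}(KM\log(M/\varepsilon)+\log(T/\varepsilon))\big)$$
batches, we get $\sup_x|\hat U_t(x)-U_t(x)|=O(\varepsilon^2)$, except with probability $\varepsilon/T$.

The function $\hat U_t$ is a constant plus a nonnegative combination of minima of affine functions. Maximizing it over $\mathcal X$ to within $\varepsilon^2$ is a linear program of polynomial size, whose coefficients can be rounded to polynomially many bits. Let $x^t$ be the solution. Then $U_t(x^*)\le U_t(x^t)+O(\varepsilon^2)$, and so
$$\frac1T\sum_tU_t(x^*)=O(\varepsilon^2).$$

**Output rule.** As in Section D.3, some randomized map from $Z_j$ to a class has average accuracy at least $\theta_\Psi(\lambda)-O(\varepsilon)$. Hence so does some deterministic map.

On fresh batches, estimate the joint law of $(Z_J,\hat Y_J)$, with $J$ uniform, to within $\varepsilon/K^2$ per entry. Map each value of $Z$ to its most frequent plurality label. This loses a further $O(\varepsilon+\eta)$. The load is still at most $T/N$. ∎

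### E.2. Part (b)

Put $v=\lceil2K/(\rho^2\varepsilon)\rceil$. Take $F'$ so large that $\eta\le\varepsilon/2$ and $M/v\ge F(K,\varepsilon)\Delta$.

If $\lambda\le M/v$, take the plurality of $v$ classifiers sampled uniformly with replacement. The load is at most $v/M\le1/\lambda$. Each normalized vote difference has mean at least $\rho$ and variance at most $1/v+\Delta/M$. By Chebyshev's inequality, the error is at most $\varepsilon$.

If $\lambda>M/v$, Theorem 3.3 gives a policy with load at most $1/\lambda$ and accuracy at least $\theta_\Psi(\lambda)-\varepsilon$ under $P$. It makes fewer than $v$ queries on average. Stopping it after $n=\lceil v/\varepsilon\rceil$ queries therefore loses at most $\varepsilon$.

Write policies of depth $n$ in sequence form (von Stengel, 1996). For each history and next action, a variable gives the probability of taking all the listed actions if the listed answers are received. There are $J=(MK)^{O(n)}$ variables in $[0,1]$, subject to linear flow constraints. The query probabilities and the probability of agreeing with $\hat Y$ are linear in these variables. Their coefficients are probabilities of events that are observable on exploration samples.

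Estimate every coefficient to within $\varepsilon/(MJ)$. Each linear expression then has error at most $\varepsilon/M\le\varepsilon/\lambda$. Maximize the estimated agreement subject to estimated load at most $(1+\varepsilon)/\lambda$. The stopped policy is feasible. The solution therefore has true load at most $(1+2\varepsilon)/\lambda$ and accuracy at least $\theta_\Psi(\lambda)-O(\varepsilon)$. Thinning completes the proof. ∎
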